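\documentclass{autart}
\usepackage{amsmath,amsfonts,bm,enumitem}
\usepackage[round]{natbib}
\renewcommand{\j}{\mathrm{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\begin{frontmatter}
\title{Undecidability of stability limits in the parametric space for systems with incommensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper establishes limits to the parametric stability analysis of linear time-invariant time-delay systems (TDS) with real algebraic data and incommensurate delays. First, a half-line is given along which one gain and several delays grow affinely. It is undecidable whether a retarded TDS of a fixed, large order, stable at the origin of this half-line, ever loses stability on it. When stability is lost, the stability limit has no computable upper bound. Then, neutral TDS are considered in the critical case, in which the moduli of the delayed leading coefficients sum to one. No algorithm approaches from below the point where poles first enter the closed right half-plane, even if only delays vary, over a bounded segment. Finally, for third-order retarded TDS with two unbounded parameters, which enter the coefficients polynomially and the delays affinely, it is undecidable whether two stable points belong to the same stability region. The proofs use a Pisot unit to encode Hilbert's tenth problem in a frequency response.
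\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Once a time-delay system is known to be stable, one usually wants to know how far its gains and delays can be changed. For a single delay parameter with commensurate delays and constant coefficients, a finite computation gives the answer \citep{chen1995}. Crossing sets have also been described for two independent delays \citep{gu2005} and for one delay with delay-dependent coefficients \citep{beretta2002}. In the absence of delays, such questions are decidable for every polynomial dependence on the parameters, by quantifier elimination \citep{anderson1975}.

\citet{turkulov2021} proposed a method, based on Rouch\'e's theorem, that treats gains and delays alike. Along a half-line, it generates an increasing sequence that tends to the stability limit $\theta_{lim}$. In several dimensions, it generates growing sets that exhaust the stability region around a starting point. Three issues remain. The line search is stopped at a user-supplied bound $\Theta$, and reaching $\Theta$ does not reveal whether $\theta_{lim}$ is large or infinite. The region search does not reveal whether a point that has not been reached will be reached later. Lastly, the extension to neutral systems is left open. The present paper shows that none of these issues can be resolved in general, by that method or by any other.

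The closest lower bounds known to the author are due to \citet{toker1996}. They proved that stability independent of delays and stability over a box of delays are NP-hard. In those problems the number of free parameters grows with the input, and the existence of an algorithm is not excluded. Undecidability of stability is known for other classes of systems \citep{blondel2000}, most recently for polynomial vector fields \citep{korda2026} and switched linear systems \citep{shevchenko2026}. The systems constructed here are linear and time-invariant, their order is fixed, and the main result has a single free parameter.

The technique is related to that of \citet{richardson1968}, who forced real variables to be nearly integral by squared sines with large polynomial weights. This device is borrowed here. His reduction, however, needs either one real variable per integer unknown or nested sines; see also \citet{laczkovich2003}. A crossing along a line involves only two real unknowns, the frequency and the position on the line, and no nested sines. With only one real unknown, one arrives at the continuous Skolem problem \citep{chonev2016}, about which nothing is claimed here. The main step of this paper is to store all the integer unknowns in two real numbers. The idea of recognizing Pisot recurrences from fractional parts comes from the theory of generalised polynomials \citep{byszewski2023}, where undecidability is known when nested integer parts are allowed \citep{adamczewski2023}.

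The results are as follows. Firstly, finiteness of $\theta_{lim}$ is undecidable for retarded TDS on one explicit half-line in the space of one gain and 32 delays, and no valid $\Theta$ can be computed (Theorem~\ref{thm:line}, Corollary~\ref{cor:line}). Secondly, for critical neutral TDS, not even a sequence of lower bounds converging to $\theta_{lim}$ can be computed (Theorem~\ref{thm:neutral}, Corollary~\ref{cor:neutral}). Thirdly, membership in the stability region of a given point is undecidable in an unbounded planar parametric space, with coefficients polynomial in the parameters (Theorem~\ref{thm:region}, Corollary~\ref{cor:region}). All three constructions use irrational algebraic delays.

\paragraph*{Notations.}
Vector entries are indexed from zero, $\|\cdot\|$ is the maximum norm, and scalar functions act on vectors entrywise. The symbol $\mathbb{N}_0$ stands for the non-negative integers. For a characteristic function $f(s,\bm p)$ and a parametric point $\bm p$, $NU_f(\bm p)$ counts the zeros with $\re s\ge0$. The point $\bm p$ is called stable if $NU_f(\bm p)=0$, which for retarded TDS is equivalent to exponential stability. Asymptotic estimates refer to an integer $t\to\infty$. Their constants may depend on data fixed before $t$, and they are uniform in the shift $h\in[-1,1]$ used below.

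\paragraph*{Paper outline.}
Section~\ref{sec:problem} states the problems. Section~\ref{sec:line} develops the encoding and applies it along a line, first to retarded and then to neutral TDS. Section~\ref{sec:region} treats regions, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Problem definition}
\label{sec:problem}
A retarded TDS has a characteristic function
\begin{equation}
f(s,\bm p)=s^d+\sum_i P_i(s,\bm p)e^{-s\beta_i(\bm p)},
\label{eq:retarded}
\end{equation}
where the sum is finite, $\deg_sP_i<d$, and $\beta_i\ge0$ on the parametric space $\mathcal T$. In this paper the $P_i$ are polynomials and the $\beta_i$ are affine. All their coefficients are real algebraic numbers, so $f$ is a finite input to an algorithm. Such functions belong to the class treated by \citet[Section~2]{turkulov2021}. In a neutral TDS, delayed terms of degree $d$ are also allowed.

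For a half-line $\bm p(\theta)=\bm p^0+\theta\bm p^d$, $\theta\ge0$, with a stable origin, the stability limit is
\begin{equation*}
\theta_{lim}=\inf\{\theta\ge0 \mid NU_f(\bm p(\theta))>0\}\in[0,\infty].
\end{equation*}
The direction $\bm p^d$ is not normalized, since this would only rescale $\theta$. For \eqref{eq:retarded}, the stable points form a relatively open subset of $\mathcal T$. When $\mathcal T$ is open, the maximal stability equivalence region $\mathcal M_f(\bm p^0)$ is the path component of $\bm p^0$ in this subset. Three problems are considered.
\begin{enumerate}[label=(Q\arabic*)]
\item \textbf{Finiteness of the limit.} For a retarded TDS, decide whether $\theta_{lim}<\infty$, or compute a number $\Theta$ that bounds $\theta_{lim}$ whenever it is finite.
\item \textbf{Convergence to the limit.} For a neutral TDS, compute rational lower bounds that tend to $\theta_{lim}$.
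\item \textbf{Membership in a region.} For a retarded TDS and stable points $\bm p^0,\bm p^1$, decide whether $\bm p^1\in\mathcal M_f(\bm p^0)$.
\end{enumerate}

Fix a polynomial $U(a,\bm x)$ with integer coefficients, in one parameter $a$ and eleven unknowns $\bm x$. Define
\begin{align*}
\A&=\{a\in\mathbb N_0\mid U(a,\bm x)=0\text{ for some }\bm x\in\Z^{11}\},\\
\xi(a)&=\min\{\|\bm x\| \mid \bm x\in\Z^{11},\ U(a,\bm x)=0\},\qquad a\in\A .
\end{align*}
Every recursively enumerable subset of $\mathbb N_0$ is of the form $\A$. This is the Davis--Putnam--Robinson--Matiyasevich theorem, with the number of unknowns taken from \citet[Theorem~1.1 and the discussion following it]{sun2021}.

The lemmas and theorems below hold for every $U$. In the corollaries, $U$ is chosen so that $\A$ is not recursive. Then $\mathbb N_0\setminus\A$ is not recursively enumerable. Moreover, no computable function on $\mathbb N_0$ bounds $\xi$ on $\A$, since a finite search would otherwise decide $\A$.

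Each construction yields a single formula $f_a$ whose coefficients are rational functions of $a$. Thus $a$ is the only input, and the auxiliary constants, which do not depend on $a$, need not be computed.

\section{Stability equivalence along a line}
\label{sec:line}
This section treats (Q1) and (Q2).

\subsection{Encoding of a Diophantine equation}
Let $\chi(X)=X^{16}-3X^{15}-1$. On the unit circle $|X^{16}-1|<|3X^{15}|$, so $\chi$ has 15 zeros in the open unit disc. Let $\rho<1$ be their largest modulus. The remaining zero $\alpha$ lies in $(3,4)$, where $\chi$ changes sign. The polynomial $\chi$ is irreducible, because a monic integer factor not vanishing at $\alpha$ would have a non-zero constant term of modulus below one. The moduli of all the zeros have product one, so
\begin{equation}
\alpha^{-1}\le\rho<1 .
\label{eq:rho}
\end{equation}
Define $\bm v=(1,\alpha,\dots,\alpha^{15})$, $\bm e=(0,\dots,0,1)$, and the integer matrix $M$ by
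\begin{equation*}
M(y_0,\dots,y_{15})=(y_1,\dots,y_{15},\,y_0+3y_{15}).
\end{equation*}
Its characteristic polynomial is $\chi$, its determinant is $\pm1$, and $M\bm v=\alpha\bm v$.

Let $\lambda(\bm y)=\sum\lambda_iy_i$ be the left eigenvector for $\alpha$ with $\lambda(\bm v)=1$. The eigenvector equations give $\lambda_{15}=\alpha\lambda_0$ and $\lambda_{i-1}=\alpha\lambda_i$ for $1\le i\le14$. Hence all $\lambda_i$ are positive, and $\lambda_3=\alpha\lambda_4$. Since $M$ is diagonalizable,
\begin{equation}
M^t\bm y=\alpha^t\lambda(\bm y)\bm v+O(\rho^t\|\bm y\|),
\label{eq:pisot}
\end{equation}
with an absolute constant. An integer vector $M^t\bm y$ is therefore determined, for large $t$, by one real number. The first lemma recovers $\bm y$ from two such vectors without knowledge of $t$.

\begin{lem}
\label{lem:decode}
Let $r\ge1$ be odd. There is a polynomial map $Y:\R^{16}\times\R^{16}\to\R^{16}$ with integer coefficients, homogeneous of even degree $g=15r+1$, such that $Y(\bm 0,\bm n)=\bm 0$ and
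\begin{equation}
Y(M^t\bm e,M^{rt}\bm y)=\bm y\qquad\text{for all $\bm y$ and all even }t\ge0 .
\label{eq:decode}
\end{equation}
Moreover, $Z=Y-Y_0\bm v$ satisfies $Z(\bm m,\bm n+c\bm v)=Z(\bm m,\bm n)$ for all $c\in\R$.
\end{lem}
\begin{pf}
For $0\le i\le15$, the first non-zero entry of $M^i\bm e$ is a one in position $15-i$. These vectors thus form a basis of $\Z^{16}$. Write $\bm m=\sum_ic_i(\bm m)M^i\bm e$ with integer linear forms $c_i$, and put
\begin{equation*}
C(\bm m)=\sum_{i=0}^{15}c_i(\bm m)M^i,\qquad Y(\bm m,\bm n)=(\adj C(\bm m))^r\bm n .
\end{equation*}
By the Cayley--Hamilton theorem, $C(M^t\bm e)=M^t$. For even $t$ its adjugate is $M^{-t}$, which proves \eqref{eq:decode}. For each $\bm m$, the matrix $\adj C(\bm m)$ is a polynomial in $M$, so it maps $\bm v$ to a multiple of $\bm v$. The map $\bm y\mapsto\bm y-y_0\bm v$ annihilates such multiples. \qed
\end{pf}

The next lemma performs this decoding with sines and cosines only. Define the weight
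\begin{equation*}
\Omega=(2+a^2)(1+\omega^2)\ge2 .
\end{equation*}
Every polynomial in $|a|$ and $|\omega|$ is bounded by a power of $\Omega$. Call $\bm y\in\Z^{16}$ a \emph{code} for $a$ if
\begin{equation*}
\bm y=(0,0,1,y_3,y_4,\bm x),\qquad U(a,\bm x)=0 .
\end{equation*}
The entries $y_3,y_4$ are free. Call $(\omega,u)\in\R^2$ a \emph{$(K,t)$-witness} for $a$ if $t$ is even and, for some code $\bm y$,
\begin{equation*}
\|\omega\bm v-\pi M^t\bm e\|\le K\rho^t,\qquad \|u\bm v-\pi M^{rt}\bm y\|\le K\rho^t .
\end{equation*}

\begin{lem}
\label{lem:H}
Let $r\ge1$ be odd. There are an integer $N_1$ and a polynomial $H(a,\omega,\bm\varphi)$ in $a$, $\omega$, $\cos\varphi_i$, $\sin\varphi_i$ $(0\le i\le31)$, with coefficients in $\mathbb Q(\alpha)$, such that the following statements hold. Here $H_a(\omega,u)=H(a,\omega,(\omega\bm v,u\bm v))$ and $a\in\mathbb N_0$.
\begin{enumerate}[label=(C\arabic*)]
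\item $H\ge0$, and every monomial of $H$ has even total degree in $\omega$ and the sines.
\item If $|u|\le2|\omega|^r$ and $H_a(\omega,u)\le4$, then $a\in\A$, $\xi(a)\le\Omega^{N_1}$ and $|\omega|>2$.
\item For fixed $a$ and $K$, and all large $t$, every $(K,t)$-witness for $a$ satisfies $H_a(\omega,u)\le1/2$.
\end{enumerate}
\end{lem}
\begin{pf}
\emph{Step 1: a test using exact remainders.} Write
\begin{equation*}
\omega\bm v=\pi\bm m+\bm\varepsilon',\qquad u\bm v=\pi\bm n+\bm\varepsilon'',
\end{equation*}
with $\bm m,\bm n\in\Z^{16}$ and $\bm\varepsilon=(\bm\varepsilon',\bm\varepsilon'')\in[-\pi/2,\pi/2]^{32}$. Put $\bm y=Y(\bm m,\bm n)\in\Z^{16}$. Choose $N_1$ so that
\begin{equation}
(2\|\bm y\|)^{15}\le\Omega^{N_1}\qquad\text{whenever }|u|\le2|\omega|^r .
\label{eq:N1}
\end{equation}
This is possible because $\bm m$ and $\bm n$ are then polynomially bounded in $|\omega|$.

Let $\kappa$ be the integer nearest to $\pi^g$. Let $U^*(a,x_0,\bm x)=x_0^{\delta}U(a,\bm x/x_0)$, where $\delta=\max(1,\deg_{\bm x}U)$. Define a polynomial $F$ by
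\begin{gather*}
F(a,\omega,\bm\varepsilon)=\Omega^{2N_1}z_1^2+(z_2-\kappa)^2+U^*(a,z_2,z_5,\dots,z_{15})^2,\\
\bm z=Z(\omega\bm v-\bm\varepsilon',-\bm\varepsilon'').
\end{gather*}
Denote its value at the actual remainders by $F_*$. There, Lemma~\ref{lem:decode} gives
\begin{equation}
\bm z=Z(\pi\bm m,\pi\bm n-u\bm v)=\pi^g(\bm y-y_0\bm v).
\label{eq:z}
\end{equation}

Suppose that $|u|\le2|\omega|^r$ and $F_*\le4$. If $(y_0,y_1)\ne(0,0)$, the product of the 16 conjugates of $y_1-\alpha y_0$ is a non-zero integer. Hence $|y_1-\alpha y_0|\ge(2\|\bm y\|)^{-15}$, and \eqref{eq:N1} gives $\Omega^{N_1}|z_1|\ge\pi^g>2$, a contradiction. So $y_0=y_1=0$ and $\bm z=\pi^g\bm y$. Next, $|\pi^gy_2-\kappa|\le2$ forces $y_2=1$. Finally, $\pi^{g\delta}|U(a,y_5,\dots,y_{15})|\le2$ forces this value of $U$ to vanish. Thus $\bm y$ is a code for $a$, and $\xi(a)\le\|\bm y\|\le\Omega^{N_1}$.

\emph{Step 2: approximating the remainders.} Choose $N_2\ge2$ so that $F$ is $\Omega^{N_2}$-Lipschitz in $\bm\varepsilon$ on the cube $[-\pi/2,\pi/2]^{32}$. Then choose $J\ge1$ with $\alpha^{N_2}\rho^J<1$. The series $\arcsin x=\sum_{i\ge0}b_ix^{2i+1}$ has positive rational coefficients with sum $\pi/2$. Put
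\begin{equation*}
T(\varphi)=\tfrac12\sum_{i<J}b_i(2\sin\varphi\cos\varphi)^{2i+1},
\end{equation*}
so that $|T|\le\pi/4$. If $\varphi\in\pi\Z+\varepsilon$ with $|\varepsilon|\le\pi/2$, then
\begin{equation}
|T(\varphi)-\varepsilon|\le(4\sin^2\varphi)^J .
\label{eq:T}
\end{equation}
Indeed, for $|\varepsilon|\le\pi/4$ one has $2\varepsilon=\arcsin(\sin2\varphi)$, and the error is at most $\frac\pi4|\sin2\varphi|^{2J+1}$. For $|\varepsilon|>\pi/4$ one has $\varepsilon T(\varphi)\ge0$, so the error is at most $\pi/2$, while $4\sin^2\varphi>2$.

Define
\begin{equation*}
S=4\sum_{i=0}^{31}\sin^2\varphi_i,\qquad H=F(a,\omega,T(\bm\varphi))+\Omega^{N_2}S^J .
\end{equation*}
By \eqref{eq:T} and the Lipschitz bound,
\begin{equation}
F_*\le H_a(\omega,u)\le F_*+2\Omega^{N_2}S^J .
\label{eq:sandwich}
\end{equation}

\emph{Step 3: the three claims.} Claim (C1) holds because $F$ is a sum of squares, $T$ is odd in the sine, and $Z$ is homogeneous of even degree.

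Under the assumptions of (C2), \eqref{eq:sandwich} gives $F_*\le4$, so Step~1 applies. It remains to bound $\omega$. From $\Omega^{N_2}S^J\le4$ it follows that $S\le1$, so $|\sin(\alpha^i\omega)|\le1/2$ for $0\le i\le15$. If $|\omega|\le2<5\pi/6$, this forces $|\omega|\le\pi/6$. Since $\alpha<4$, induction gives $|\alpha^i\omega|\le\pi/6$ for all these $i$. Then $\bm m=\bm 0$ and $\bm y=\bm 0$, contradicting $y_2=1$.

At a $(K,t)$-witness with large $t$, the vectors $\bm m$ and $\bm n$ are the two integer vectors in the definition of a witness. By \eqref{eq:decode}, $\bm y$ is its code, and \eqref{eq:z} gives $F_*=(\pi^g-\kappa)^2\le1/4$. Furthermore $\Omega=O(\alpha^{2t})$ and $S=O(\rho^{2t})$, so $\Omega^{N_2}S^J\to0$. Claim (C3) follows from \eqref{eq:sandwich}. \qed
\end{pf}

\begin{rem}
The variable $u$ enters $H_a$ only through phases. It can therefore be realized as the product of the frequency and a delay.
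\end{rem}

\subsection{Sufficient conditions}
\label{sec:suff}
The function $H$ is now turned into a transfer function. Choose an even $N\ge\max(r,4)$ with $H\le\Omega^N$ and $\deg_\omega H<2N$. Choose an even $D\ge2$ that is at least the total degree of $H$ in the sines and cosines. Put
\begin{equation}
\Gamma=1+\frac{1-H}{\Omega^N},\qquad\text{so that}\qquad 0<\Gamma\le1+\Omega^{-N}.
\label{eq:Gamma}
\end{equation}
In $(1+\omega^2)^N\Gamma$, substitute
\begin{equation*}
\omega=-\j s,\qquad \cos\varphi_i=\frac{\zeta_i^{-1}+\zeta_i}{2},\qquad \sin\varphi_i=\frac{\zeta_i^{-1}-\zeta_i}{2\j},
\end{equation*}
and multiply by $\prod_i\zeta_i^D$. The result is a polynomial $R_a(s,\bm\zeta)$, and its coefficients are real by (C1). Its leading term in $s$ is $s^{2N}\prod_i\zeta_i^D$.

For $k\ge1$, define 32 delays and a transfer function by
\begin{equation*}
\bm\tau(k)=(\bm v,k\bm v),\qquad G_a(s,k)=\frac{R_a(s,e^{-s\bm\tau(k)})}{(s+1)^{2N}} .
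\end{equation*}
With $\sigma=\sum_{i=0}^{15}\alpha^i$,
\begin{equation}
G_a(\j\omega,k)=\Gamma\,e^{-\j(2N\arctan\omega+D\sigma(1+k)\omega)},
\label{eq:G}
\end{equation}
where $\Gamma$ is evaluated with $H=H_a(\omega,k\omega)$. Every entry of $\bm\tau(k)$ is at most $\alpha^{15}k$. Hence $G_a$ is bounded, uniformly in $k$, on the closed right half-plane and on the discs $|s-\j\omega|\le1/k$ with $\omega\ge2$.

\begin{lem}
\label{lem:loop}
\begin{enumerate}[label=(\roman*)]
\item Let $L$ be bounded and continuous for $\re s\ge0$ and holomorphic for $\re s>0$. If $|L(\j\omega)|<1$ for all $\omega\in\R$, then $1-L$ has no zero with $\re s\ge0$.
\item Let a sequence of functions $L_t$ be holomorphic and uniformly bounded on discs $|s-\j\omega_t|\le1/k_t$. Suppose that the values $L_t(\j\omega_t)$ are real, exceed one and tend to one, and that $\frac{d}{d\omega}\arg L_t(\j\omega)\le-k_t$ at $\omega=\omega_t$. Then, for large $t$, $1-L_t$ has a zero with $\re s>0$.
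\end{enumerate}
\end{lem}
\begin{pf}
For (i), the Phragm\'en--Lindel\"of principle gives $|L|\le1$. Equality at an interior point would make $L$ a constant of modulus one.

For (ii), Cauchy's estimates give, uniformly in $t$ and $|z|\le1/2$,
\begin{equation*}
L_t(\j\omega_t+z/k_t)-1=\varepsilon+\beta z+O(|z|^2),\qquad|\beta|\le K,
\end{equation*}
where $K$ is the uniform bound and $0<\varepsilon\to0$. Since $\re(L_t'/L_t)=\frac{d}{d\omega}\arg L_t$ on the imaginary axis, $\re\beta\le-1$. Thus $z_0=-\varepsilon/\beta$ satisfies $|z_0|\le\varepsilon$ and $\re z_0\ge\varepsilon/K^2$. On the circle $|z-z_0|=\varepsilon/(2K^2)$, the affine part has modulus at least $\varepsilon/(2K^2)$ and the remainder is $O(\varepsilon^2)$. Rouch\'e's theorem gives a zero inside this circle, where $\re z>0$. \qed
\end{pf}

\subsection{Stability limit}
\subsection*{Application to retarded TDS}
Fix $l\ge5$ with $l\equiv1\pmod4$ and $\alpha\rho^l\le1$, and take $r=l+2$ in the preceding constructions. The free entries of a code make it possible to place witnesses on the curve $u=\omega^r$.

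\begin{lem}
\label{lem:curve}
Let $a\in\A$. For infinitely many even $t$ there are a code $\bm y$ and a number $u_t>1$ such that, for $|h|\le1$, the numbers $u=u_t+h$ and $\omega=u^{1/r}$ satisfy
\begin{equation}
\omega\bm v=\pi M^t\bm e+O(\rho^t),\qquad
u\bm v=\pi M^{rt}\bm y+h\bm v+O(\rho^t),\qquad
\omega^{-1}=O(\rho^t).
\label{eq:curve}
\end{equation}
\end{lem}
\begin{pf}
Fix an integer solution $\bm x$ of $U(a,\bm x)=0$. For the codes containing $\bm x$,
\begin{equation*}
\lambda(\bm y)-\pi^{r-1}\lambda(\bm e)^r=\lambda_4(\alpha y_3+y_4-c_0)
\end{equation*}
with a real constant $c_0$. There are infinitely many reduced fractions $p/q$ with $|\alpha-p/q|<q^{-2}$. For each of them, the numbers $y_3p/q+y_4$ with $0\le y_3<q$ and $y_4\in\Z$ run through all multiples of $1/q$. Hence some code satisfies $|\alpha y_3+y_4-c_0|\le2/q$ and $\|\bm y\|=O(q)$.

Choose the even $t$ with $(\alpha/\rho)^t\le q<(\alpha/\rho)^{t+2}$, and put $u_t=\pi\alpha^{rt}\lambda(\bm y)$. By \eqref{eq:rho}, $\alpha^{-rt}\le(\rho/\alpha)^t$, so
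\begin{equation*}
u_t+h=(\pi\lambda(\bm e)\alpha^t)^r\big(1+O(\rho^t\alpha^{-t})\big).
\end{equation*}
Therefore $\omega=\pi\lambda(\bm e)\alpha^t+O(\rho^t)$. Together with \eqref{eq:rho} and \eqref{eq:pisot}, this gives the first and third estimates. The second follows from \eqref{eq:pisot}, because $\rho^{rt}\|\bm y\|=O((\alpha\rho^{l+1})^t)=O(\rho^t)$. \qed
\end{pf}

Let $b(s)$ be the Butterworth polynomial of degree $l$. It is monic and Hurwitz, has real algebraic coefficients, and satisfies $|b(\j\omega)|^2=1+\omega^{2l}$. Define
\begin{equation}
f_a(s,k,\bm\tau)=(s+k)\,b(s)(s+1)^{2N}-(ks^l+s)R_a(s,e^{-s\bm\tau}).
\label{eq:fline}
\end{equation}
This function has the retarded form \eqref{eq:retarded}, and its order $2N+l+1$ does not depend on $a$. It is affine in $k$, so it describes a single-input single-output plant under proportional feedback with gain $k$.

\begin{thm}
\label{thm:line}
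Consider \eqref{eq:fline} on the half-line
\begin{equation}
(k,\bm\tau)=(1,\bm v,\bm v)+\theta\,(1,\bm 0,\bm v),\qquad\theta\ge0 .
\label{eq:ray}
\end{equation}
For every $a\in\mathbb N_0$, the system is exponentially stable for $\theta\in[0,1]$. If $a\notin\A$, it is exponentially stable for every $\theta\ge0$. If $a\in\A$, there are arbitrarily large $\theta$ at which it has a pole with positive real part, and
\begin{equation}
3+2\theta_{lim}\ge\frac{\xi(a)^{1/N_1}}{2+a^2}.
\label{eq:lower}
\end{equation}
\end{thm}
\begin{pf}
On \eqref{eq:ray}, $k=1+\theta$ and $\bm\tau=\bm\tau(k)$. The zeros of $f_a$ with $\re s\ge0$ are those of $1-L$, where
\begin{equation*}
L=BG_a,\qquad B(s,k)=\frac{ks^l+s}{(s+k)b(s)} .
\end{equation*}
The numerator of $B(\j\omega,k)$ is $\j(k\omega^l+\omega)$. The identity
$(k^2+\omega^2)(1+\omega^{2l})=(k\omega^l+\omega)^2+(k-\omega^{l+1})^2$ gives
\begin{equation}
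1-|B(\j\omega,k)|^2=\frac{(k-\omega^{l+1})^2}{(k^2+\omega^2)(1+\omega^{2l})}.
\label{eq:B}
\end{equation}

\emph{Instability implies solvability.} Suppose that the system is not stable at some $\theta$. By Lemma~\ref{lem:loop}(i), $|L(\j\omega)|\ge1$ for some $\omega$. Put $\mu=\max(k,\omega^{l+1})$, and note that $\mu\ge|\omega|$ because $k\ge1$ and $l+1$ is even. If $|k-\omega^{l+1}|\ge\mu/2$, the right-hand side of \eqref{eq:B} is at least
\begin{equation*}
\frac{1}{8(1+\omega^{2l})}\ge2\Omega^{-N}.
\end{equation*}
Then $|B|\le1-\Omega^{-N}$, and \eqref{eq:Gamma} gives $|L|<1$, a contradiction. Hence
\begin{equation}
k/2<\omega^{l+1}<2k ,
\label{eq:band}
\end{equation}
so $u=k\omega$ satisfies $|u|\le2|\omega|^r$. Since $|B|\le1$, it also follows that $\Gamma\ge1$, that is, $H_a(\omega,u)\le1$.

By (C2), $a\in\A$ and $|\omega|>2$. The latter and \eqref{eq:band} give $k>2^l$, so $\theta>1$. Moreover, $\omega^2<2k$, so (C2) gives $\xi(a)\le((2+a^2)(3+2\theta))^{N_1}$. Taking the infimum over the unstable $\theta$ proves \eqref{eq:lower}.

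\emph{Solvability implies instability.} Let $a\in\A$. For $\omega>0$, \eqref{eq:G} gives $L(\j\omega)=|B|\Gamma e^{-\j\psi}$, where
\begin{equation*}
\psi=\arctan\frac\omega k+\arg b(\j\omega)-\frac\pi2+2N\arctan\omega+D\sigma(1+k)\omega .
\end{equation*}
Since $b$ is Hurwitz, $\arg b(\j\omega)$ increases and equals $l\pi/2+O(1/\omega)$. In particular, at fixed $k$,
\begin{equation}
\partial\psi/\partial\omega\ge D\sigma(1+k)\ge k .
\label{eq:slope}
\end{equation}

Take $\omega$ and $u$ from Lemma~\ref{lem:curve}, and set $k=\omega^{l+1}$. Then $u=k\omega$, and $|B|=1$ by \eqref{eq:B}. The number $\sigma(1+k)\omega$ is the sum of the entries of $\omega\bm v$ and $u\bm v$. Since $l\equiv1\pmod4$ and $N,D$ are even, \eqref{eq:curve} yields
\begin{equation*}
\psi=2\pi i_t+D\sigma h+O(\rho^t),
\end{equation*}
with an integer $i_t$ that does not depend on $h$. By continuity, $\psi=2\pi i_t$ for some $h=O(\rho^t)$.

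For this $h$, the pair $(\omega,u)$ is a $(K,t)$-witness with $K$ independent of $t$. By (C3), for large $t$,
\begin{equation*}
L(\j\omega)=\Gamma\in(1,\,1+\Omega^{-N}].
\end{equation*}
Both $\omega$ and $k$ tend to infinity. On the disc $|s-\j\omega|\le1/k$, one has $|s+k|\ge k-1$ and, for large $t$, $|b(s)|\ge|s|^l/2$. Hence $B$, and therefore $L$, is uniformly bounded on these discs. By \eqref{eq:slope}, Lemma~\ref{lem:loop}(ii) applies and gives a zero with positive real part. \qed
\end{pf}

\begin{cor}
\label{cor:line}
Let $\A$ be non-recursive. For the retarded systems \eqref{eq:fline} on the half-line \eqref{eq:ray}:
\begin{enumerate}[label=(\roman*)]
\item it is undecidable whether $\theta_{lim}$ is finite;
\item no computable $\Theta:\mathbb N_0\to\mathbb N_0$ satisfies $\theta_{lim}\le\Theta(a)$ whenever $\theta_{lim}$ is finite;
\item the set of $a$ for which the whole half-line is stable is not recursively enumerable.
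\end{enumerate}
\end{cor}
\begin{pf}
The limit is finite exactly when $a\in\A$, which gives (i) and (iii). By \eqref{eq:lower}, a function as in (ii) would give a computable bound on $\xi$. \qed
\end{pf}

\begin{rem}
Corollary~\ref{cor:line} is consistent with the convergence result of \citet[Section~3.2]{turkulov2021}. It shows that their cut-off $\Theta$ cannot be replaced by any correct stopping rule. Part (iii) also limits sufficient conditions. Any sound family of finite certificates that can be checked by an algorithm, such as a hierarchy of matrix inequalities, misses some stable half-line.
\end{rem}

\begin{exmp}
Let $U=x_0^3+x_1^3+x_2^3-a$. The system \eqref{eq:fline} loses stability on \eqref{eq:ray} exactly when $a$ is a sum of three integer cubes. It does so for $a=29$, and it stays stable on the whole half-line for $a\equiv4,5\pmod9$.
\end{exmp}

\subsection*{Application to neutral TDS}
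In \eqref{eq:fline}, the growing gain gives access to high frequencies. A neutral system has this access at bounded parameter values. Take $r=1$ in Lemma~\ref{lem:H} and Section~\ref{sec:suff}, and define
\begin{equation}
f_a(s,\bm\tau)=(s+1)^{2N}-\tfrac12\big(e^{-s\tau_2}-e^{-s\tau_{18}}\big)R_a(s,e^{-s\bm\tau}).
\label{eq:fneutral}
\end{equation}
Its only parameters are delays. The highest power $s^{2N}$ occurs once without delay, with coefficient one, and twice with delay, with coefficients $\pm1/2$.

\begin{thm}
\label{thm:neutral}
Consider \eqref{eq:fneutral} along $\bm\tau=\bm\tau(1+\theta)$. At $\theta=0$, it equals the Hurwitz polynomial $(s+1)^{2N}$. If $a\notin\A$, it has no zero with $\re s\ge0$ for any $\theta\in[0,1]$. If $a\in\A$, there are arbitrarily small $\theta>0$ at which it has a zero with $\re s>0$.
\end{thm}
\begin{pf}
Put $k=1+\theta$, so that $\tau_2=\alpha^2$ and $\tau_{18}=k\alpha^2$. The first claim follows. Write $f_a=(s+1)^{2N}(1-L)$, where now $L=BG_a$ with $B=(e^{-s\alpha^2}-e^{-sk\alpha^2})/2$. Then
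\begin{equation}
B(\j\omega)=\j\sin\frac{\alpha^2(k-1)\omega}{2}\;e^{-\j\alpha^2(k+1)\omega/2}.
\label{eq:Bn}
\end{equation}
If $a\notin\A$ and $k\le2$, then (C2) gives $H_a(\omega,k\omega)>4$ for all $\omega$. Thus $|L(\j\omega)|\le\Gamma<1$, and Lemma~\ref{lem:loop}(i) applies.

Let $a\in\A$ and $0<\theta_1<1$. The numbers $\alpha y_3+y_4$ are dense in $\R$, so some code satisfies $1<\lambda(\bm y)/\lambda(\bm e)<1+\theta_1$. Fix this code. The matrix $M$ is invertible modulo $2$, so $M^t\equiv I\pmod2$ for infinitely many even $t$. For these $t$, put $\bm m=M^t\bm e$ and $\bm n=M^t\bm y$. Then $m_2$ is even and $n_2$ is odd. For $|h|\le1$, set
\begin{equation*}
\omega=\pi m_2/\alpha^2+h,\qquad u=\pi n_2/\alpha^2+h,\qquad k=u/\omega .
\end{equation*}
By \eqref{eq:rho} and \eqref{eq:pisot},
\begin{equation*}
\omega\bm v=\pi\bm m+h\bm v+O(\rho^t),\qquad u\bm v=\pi\bm n+h\bm v+O(\rho^t),\qquad\omega^{-1}=O(\rho^t),
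\end{equation*}
and $k\to\lambda(\bm y)/\lambda(\bm e)$. The parities give $B(\j\omega)=e^{-\j\alpha^2h}$. By \eqref{eq:G}, $L(\j\omega)=\Gamma e^{-\j\psi}$, where $\psi$ is continuous in $h$ and
\begin{equation*}
\psi=2\pi i_t+(\alpha^2+2D\sigma)h+O(\rho^t)
\end{equation*}
for an integer $i_t$ independent of $h$.

Choose $h=O(\rho^t)$ with $\psi=2\pi i_t$. By (C3), $L(\j\omega)\in(1,1+\Omega^{-N}]$ for large $t$. By \eqref{eq:G} and \eqref{eq:Bn}, the argument of $L(\j\omega)$ has derivative at most $-k$ at this point. The function $L$ is uniformly bounded on the discs $|s-\j\omega|\le1/k$. Lemma~\ref{lem:loop}(ii) gives a zero with $\re s>0$ at $\theta=k-1\in(0,\theta_1)$. \qed
\end{pf}

\begin{cor}
\label{cor:neutral}
Let $\A$ be non-recursive. For the neutral systems \eqref{eq:fneutral}, it is undecidable whether $\theta_{lim}=0$ or $\theta_{lim}\ge1$. No algorithm produces, for every $a$, rational numbers $\theta_i\le\theta_{lim}$ with $\theta_i\to\theta_{lim}$.
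\end{cor}
\begin{pf}
By Theorem~\ref{thm:neutral}, the two cases are $a\in\A$ and $a\notin\A$. Waiting for a positive $\theta_i$ would enumerate $\mathbb N_0\setminus\A$. \qed
\end{pf}

\begin{rem}
The example is critical: the moduli of its delayed leading coefficients sum to exactly one. For $\theta>0$, the theorem concerns the count $NU_f$ and does not assert exponential stability. The value one cannot be lowered. If the sum is smaller, the triangle inequality confines all zeros with $\re s\ge0$ to a disc of computable radius $\omega_{max}$, independent of the delays. Then $\theta<\theta_{lim}$ holds exactly when $f$ does not vanish on the compact set $\j[-\omega_{max},\omega_{max}]\times[0,\theta]$. A sufficiently fine grid certifies this whenever it is true, which solves (Q2) in that case.
\end{rem}

\section{Stability equivalence within a region}
\label{sec:region}
This section treats (Q3). Two stable sets in a plane are separated by an unstable wall, which has an opening exactly when $a\in\A$.

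\subsection{Sufficient condition}
Return to $r=l+2$, with the corresponding $H$ and $N$. The two parameters are the frequency $w$ of an oscillator and the delay scale $k$. In this section $\Omega=(2+a^2)(1+w^2)$. Expand
\begin{equation*}
H(a,w,\bm\varphi)=\sum_{\bm\gamma}\big(\mu_{\bm\gamma}\cos\langle\bm\gamma,\bm\varphi\rangle+\nu_{\bm\gamma}\sin\langle\bm\gamma,\bm\varphi\rangle\big),
\end{equation*}
where $\bm\gamma$ runs over a finite subset of $\Z^{32}$ and $\mu_{\bm\gamma},\nu_{\bm\gamma}$ are real polynomials in $a$ and $w$.

Each function $\beta_{\bm\gamma}(k)=\langle\bm\gamma,\bm\tau(k)\rangle$ is affine, so its sign is constant for large $k$. Replace $(\bm\gamma,\nu_{\bm\gamma})$ by $(-\bm\gamma,-\nu_{\bm\gamma})$ where that sign is negative. There is then an integer $w_0\ge1$ such that all $\beta_{\bm\gamma}$ are non-negative on
\begin{equation*}
\mathcal T=\{(w,k)\mid w>w_0,\ k>w_0^{l+1}\}.
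\end{equation*}
Define
\begin{equation*}
c=1+\Omega^Nw^4(k-w^{l+1})^2,\qquad
V(s)=cs-\sum_{\bm\gamma}(\mu_{\bm\gamma}s-\nu_{\bm\gamma}w)e^{-s\beta_{\bm\gamma}(k)}.
\end{equation*}
Direct substitution gives
\begin{equation}
\im V(\j w)=w\,\big(c-H_a(w,kw)\big).
\label{eq:ImV}
\end{equation}
The ratios $\beta_{\bm\gamma}(k)/k$ are bounded. Hence, for a large fixed integer $N_3$, the polynomial $X=((2+a^2)wk)^{N_3}$ satisfies on $\mathcal T$
\begin{equation}
X\ge\max(100,w,k),\qquad |V(s)|\le X(1+|s|)\quad\text{for }\re s\ge-1/k .
\label{eq:X}
\end{equation}
Consider the third-order retarded TDS
\begin{equation}
f_a(s,w,k)=(s^2+w^2)(s+X^4)+V(s).
\label{eq:fregion}
\end{equation}
Its coefficients are polynomial in $(a,w,k)$ and its delays are affine in $k$.

\begin{lem}
\label{lem:osc}
Let $(w,k)\in\mathcal T$ and $E=c-H_a(w,kw)$. If $E\ge1/2$, then \eqref{eq:fregion} is stable. If $E\le-1/2$, it has a zero with positive real part.
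\end{lem}
\begin{pf}
Let $s$ be a zero with $\re s\ge0$ and $\im s\ge0$. Then $|s+\j w|\ge(1+|s|)/2$ and $|s+X^4|\ge X^4$. By \eqref{eq:X}, $|s-\j w|\le2X^{-3}$. By conjugate symmetry, it thus suffices to examine the disc $\Delta=\{|s-\j w|\le1/X\}$.

On $\Delta$, the function $\eta(s)=V(s)/(s+\j w)$ satisfies $|\eta|\le2X$, and the zeros of $f_a$ are the solutions of
\begin{equation*}
(s-\j w)(s+X^4)+\eta(s)=0 .
\end{equation*}
On $\partial\Delta$, the first term has modulus at least $X^3/2>2X$. By Rouch\'e's theorem there is exactly one solution $s_*$ in $\Delta$, and the equation gives $|s_*-\j w|\le4X^{-3}$. The Schwarz lemma gives $|\eta(s_*)-\eta(\j w)|\le4X^2|s_*-\j w|\le16/X$. Since $|s_*|\le2X$,
\begin{equation*}
|X^4(s_*-\j w)+\eta(\j w)|\le16/X+8/X^2<1/4 .
\end{equation*}
By \eqref{eq:ImV}, $\re\eta(\j w)=E/2$. Hence $|2X^4\re s_*+E|<1/2$, which proves both claims. \qed
\end{pf}

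\subsection{Maximal stability equivalence region}
Fix the two integer points
\begin{equation*}
\bm p^0=\big(w_0+1,\;w_0^{l+1}+1\big),\qquad \bm p^1=\big(w_0+1,\;(w_0+1)^{l+1}+1\big).
\end{equation*}

\begin{thm}
\label{thm:region}
For every $a\in\mathbb N_0$, the system \eqref{eq:fregion} on $\mathcal T$ is exponentially stable at $\bm p^0$ and $\bm p^1$. Moreover, $\bm p^1\in\mathcal M_{f_a}(\bm p^0)$ if and only if $a\in\A$. In that case, every path of stable points from $\bm p^0$ to $\bm p^1$ contains a point with
\begin{equation}
1+w^2\ge\frac{\xi(a)^{1/N_1}}{2+a^2}.
\label{eq:far}
\end{equation}
\end{thm}
\begin{pf}
Let
\begin{equation*}
\mathcal T_\pm=\{(w,k)\in\mathcal T\mid\pm(k-w^{l+1})\ge w^{-2}\}.
\end{equation*}
On these sets $E\ge1+\Omega^N-H\ge1$, so all their points are stable by Lemma~\ref{lem:osc}. One has $\bm p^0\in\mathcal T_-$ and $\bm p^1\in\mathcal T_+$. Both sets are path-connected. Two points of $\mathcal T_-$ can be moved to a common large $w$ and then joined by a segment. The same holds in $\mathcal T_+$ with a common large $k$.

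Suppose that a path of stable points joins $\bm p^0$ to $\bm p^1$. It meets the curve $k=w^{l+1}$, on which $c=1$ and $kw=w^r$. At the meeting point, Lemma~\ref{lem:osc} gives $H_a(w,w^r)<3/2$. By (C2), $a\in\A$ and \eqref{eq:far} holds.

Conversely, let $a\in\A$, and take $w=u_t^{1/r}$ from Lemma~\ref{lem:curve}. For large $t$, the segment $\{w\}\times[w^{l+1}-w^{-2},\,w^{l+1}+w^{-2}]$ lies in $\mathcal T$ and joins $\mathcal T_-$ to $\mathcal T_+$. On this segment $|kw-u_t|\le1/w=O(\rho^t)$. By \eqref{eq:curve} with $h=0$, every pair $(w,kw)$ on it is a $(K,t)$-witness, with $K$ independent of $t$ and $k$. For large $t$, (C3) gives $E\ge1/2$, so the whole segment is stable. \qed
\end{pf}

\begin{cor}
\label{cor:region}
Let $\A$ be non-recursive. For the systems \eqref{eq:fregion}, it is undecidable whether $\bm p^0$ and $\bm p^1$ lie in the same stability region. No algorithm computes from $a$ a bounded search domain that contains a stable connecting path whenever one exists.
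\end{cor}
\begin{pf}
The first claim is immediate from Theorem~\ref{thm:region}. By \eqref{eq:far}, such a domain would give a computable bound on $\xi$. \qed
\end{pf}

\begin{rem}
The growing sets of \citet[Section~4.2]{turkulov2021} are designed to confirm membership in $\mathcal M_f(\bm p^0)$. By Corollary~\ref{cor:region}, they cannot be complemented by a general test that refutes it, even for planar stability charts.
\end{rem}

\section{Conclusions and discussions}
\label{sec:conclusion}
For retarded TDS with incommensurate algebraic delays and unbounded parameters acting on both coefficients and delays, convergence from the inside cannot be upgraded to a decision procedure. This holds on a single half-line with one gain, and for regions in a plane. For critical neutral TDS, convergence from the inside is itself unattainable.

The constructions are not meant as models of physical plants. Their orders, or their polynomial degrees in the planar case, are large and have not been optimized, and the decisive poles lie very close to the imaginary axis. The results do not concern retarded TDS on bounded parametric sets, or retarded TDS with constant coefficients in which only delays vary. The encoding also relies on sixteen rationally independent delays in each of its two groups. Whether finiteness of the stability limit is decidable on half-lines with rational data is not settled here.

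\end{document}
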